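# A square-root barrier for convex sensor/actuator selection and covariance completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard convex approach to actuator selection and covariance completion penalizes the rows of $Y=KX$, where $K$ is the feedback gain and $X$ is the state covariance. We ask how sparse its solution can become when the regularization parameter is chosen freely. Consider a well-conditioned system with $m$ input channels and $r$ delocalized modes that must be stabilized or whose statistics must be changed. We prove that at least a constant times $\sqrt{mr}$ channels stay active on the entire regularization path, although $2r$ channels achieve the centralized performance up to a constant factor. The order $\sqrt{mr}$ is sharp for actuator selection. The bound extends to all symmetric, monotone, convex penalties on the row norms and to all unitarily invariant norms. For self-adjoint systems with $n$ states, Haar-distributed eigenvectors, and at least $C\log n$ unstable modes, we prove that with high probability no value of the parameter removes a single actuator.

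## I. Introduction

Choosing a few input channels for a large system is a combinatorial problem. Zare, Mohammadi, Dhingra, Georgiou, and Jovanović [1] treat two versions of it, actuator selection and covariance completion, with one regularized semidefinite program. They develop scalable algorithms for this program and obtain architectures by increasing its regularization parameter $\gamma$.

This paper asks where that process stops: how few channels can the program retain, over all values of $\gamma$? The question arises from the change of variables that makes the problem convex. The matrices $K$ and $Y=KX$ have the same zero rows, but $-Y$ is the cross-covariance of input and state. It grows when a few inputs have to work hard. We show that the penalty can therefore prefer dense feedback to sparse feedback.

Section II reviews the two applications and states the contribution. Section III gives the optimization problem and our assumptions. Section IV contains the main results, and Section V gives examples. Section VI lists open questions. Technical proofs are in the appendix.

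## II. Motivating problems and contribution

### A. Covariance completion

When observed second-order statistics disagree with a linear model, one can correct the dynamics by a feedback term [2]. In [1], the nonzero rows of this term identify the channels that explain the data. This interpretation requires that the program be able to return a small set of channels when a small set suffices.

### B. Sensor and actuator selection

Sparsity penalties on feedback gains were developed in [3]. Polyak, Khlebnikov, and Shcherbakov [4] obtained a convex problem by moving the row penalty to $Y$, and this idea underlies [1], [5], [6]. Such surrogates are compared numerically in [7], and their drawbacks motivate the nonconvex approach of [8].

The closest theory is that of Matni and Chandrasekaran [9]. They give sufficient conditions for recovering an optimal architecture with a different penalty, placed on the Youla parameter. On the negative side, minimal actuator placement is NP-hard to approximate within a logarithmic factor [10]; see [11] for a recent survey. Hardness results concern worst-case instances and do not identify the systems on which a given method fails. We know of no earlier quantitative lower bound on the number of channels retained by the program of [1].

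### C. Main contribution

We prove a lower bound of order $\sqrt{mr}$ that holds for every $\gamma$ and every well-conditioned system with delocalized modes. It covers both applications. It also covers low-rank inducing norms, which [1] suggests as a refinement. We show that the bound is attained, and that a class of random systems retains all actuators.

The underlying mechanism is control spillover, which is classical [12]. Our contribution is to show that spillover enters the regularizer and limits the sparsity of the solution. The random result resembles support vector proliferation [13], although the problem and proof are different.

## III. Problem formulation

Consider
$$\dot x=Ax+Bu+d,\qquad u=-Kx,$$
where $x\in\mathbb C^n$, $u\in\mathbb C^m$, and $d$ is white noise with covariance $V$. Let $L\in\mathbb C^{n\times r}$, $r\ge1$, have orthonormal columns and satisfy $L^*A=A_LL^*$. We call $z=L^*x$ the vector of modal amplitudes. We write $Y_i$ for the $i$th row of $Y$ and $b_i$ for the $i$th column of $B$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ denote the Euclidean or spectral, Frobenius, and nuclear norms.

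**Problem 1** ([1, Problem 2]). Given $\gamma\ge0$, minimize $f(X,Y)+\gamma g(Y)$, where
$$f(X,Y)=\operatorname{trace}(QX+Y^*RYX^{-1}),\qquad g(Y)=\sum_i w_i\|Y_i\|,$$
subject to
$$AX+XA^*-BY-Y^*B^*+V=0,\qquad X\succ0. \tag{1}$$
For covariance completion, also impose $L^*XL=G$.

The gain is $K=YX^{-1}$, and channel $i$ is *retained* if $Y_i\neq0$. Unless stated otherwise, $w_i=1$. Sensor selection is the same program with dual data [1, Appendix A].

### A. Assumptions

Suppose that $A$ has no imaginary eigenvalues, and let $\Pi_s,\Pi_u$ be its stable and unstable spectral projectors. Its Green's function is $\mathcal G(t)=e^{At}\Pi_s$ for $t>0$ and $\mathcal G(t)=-e^{At}\Pi_u$ for $t<0$.

**Assumption 1.** For some $\kappa\ge2$,
$$\|A\|\le\kappa,\qquad \|\mathcal G(t)\|\le\kappa e^{-|t|/\kappa},\qquad 0\preceq Q\preceq\kappa I,$$
and the eigenvalues of $R$, $V$, $B^*B$, and $L^*BB^*L$ lie in $[1/\kappa,\kappa]$. In addition:

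- For *actuator selection*, $L$ spans the range of $\Pi_u^*$.
- For *covariance completion*, $A$ is Hurwitz, the eigenvalues of $G$ lie in $[1/\kappa,\kappa]$, and $\|G-G_0\|_*\ge r/\kappa$. Here $G_0$ is the open-loop covariance of $z$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. The *coherence* of the modes is
$$\mu=\max\Big\{1,\ \frac mr\max_i\|L^*b_i\|^2\Big\}.$$
The modes are *delocalized* when $\mu$ is bounded, so that no channel has much more influence on them than the average channel.

### B. Optimality conditions

**Lemma 1.** For actuator selection, a feasible pair $(X,Y)$ is optimal if and only if some Hermitian $P$ satisfies
$$A^*P+PA+Q=K^*RK,\qquad 2(B^*P-RK)\in\gamma\,\partial g(Y). \tag{2}$$
The minimizer is then unique, and the optimal value is $\operatorname{trace}(PV)$.

*Proof:* Conditions (2) are the KKT conditions. If they hold, every feasible $(X',Y')$ with gain $K'$ satisfies
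$$f(X',Y')=\operatorname{trace}(PV)+\|R^{1/2}(K'-K)X'^{1/2}\|_F^2-2\operatorname{Re}\langle B^*P-RK,Y'\rangle .$$
The claims follow because $g$ is a norm and $K'$ determines $X'$. ∎

## IV. Limits on attainable sparsity

### A. The square-root barrier

We first record that sparse architectures exist.

**Proposition 1.** Under Assumption 1, for each $k$ with $r\le k\le m$, there is a feasible pair with at most $k$ nonzero rows and
$$f\le C\Big(n+\frac{mr}{k-r+1}\Big).$$
If $Q\succeq I/\kappa$, every feasible pair has $f\ge cn$. In that case, $2r$ channels achieve the centralized cost up to a constant factor.

The next result shows that sparsity raises the norm of $Y$ as well as the cost. Both propositions are proved in Appendix A.

**Proposition 2.** Under Assumption 1, there is a feasible pair $(\bar X,\bar Y)$ with
$$\operatorname{rank}\bar Y\le r,\qquad\|\bar Y\|\le C,\qquad\max_i\|\bar Y_i\|\le C\sqrt{\mu r/m}, \tag{3}$$
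such that every feasible pair $(X,Y)$ with $k$ nonzero rows has $k\ge1$ and
$$\min\big\{f(X,Y)-f(\bar X,\bar Y),\ \|Y\|_*\big\}\ \ge\ c\,\frac{mr}{\mu k}-C(k+r). \tag{4}$$

**Theorem 1.** Let Assumption 1 hold, let $\gamma\ge0$, and let a minimizer of Problem 1 retain $k$ channels.

(i) For any positive weights, with $\bar w=(m^{-1}\sum_iw_i^2)^{1/2}$,
$$k\ \ge\ c\,\frac{\min_iw_i}{\bar w}\,\frac{\sqrt{mr}}{\mu}.$$

(ii) Replace $g$ by $\varphi(\|Y_1\|,\dots,\|Y_m\|)+\mathcal U(Y)$. Here $\varphi$ is convex, permutation symmetric, and nondecreasing in each argument, and $\mathcal U$ is zero or a unitarily invariant norm. Then
$$k\ \ge\ c\,\sqrt{mr}/\mu^{3/2}.$$

*Proof:* Let $\theta,c_0\in(0,1]$, and suppose that $k\le c_0\theta\sqrt{mr}/\mu$. Then $k+r\le2\sqrt{mr}$. By (4), for any fixed $\Lambda>0$, a small enough $c_0$ gives
$$f(X,Y)>f(\bar X,\bar Y),\qquad \sum_i\|Y_i\|\ge\|Y\|_*\ge\Lambda\sqrt{mr}/\theta .$$
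It suffices to show that $g(Y)\ge g(\bar Y)$ when $\Lambda$ is large, since this contradicts optimality for every $\gamma$.

For (i), take $\theta=\min_iw_i/\bar w$. Then $g(Y)\ge\Lambda\bar w\sqrt{mr}$, whereas $g(\bar Y)\le\sqrt m\,\bar w\|\bar Y\|_F\le C\bar w\sqrt{mr}$.

For (ii), take $\theta=\mu^{-1/2}$. By (3), the mean row norm of $Y$ exceeds every row norm of $\bar Y$. Replacing the arguments of $\varphi$ by their mean cannot increase it, by convexity and symmetry. Monotonicity then gives the inequality for $\varphi$.

For $j\le r$, the $j$ largest singular values of $Y$ sum to at least $j\|Y\|_*/\max\{k,r\}\ge j\Lambda\ge j\|\bar Y\|$. Since $\operatorname{rank}\bar Y\le r$, the Ky Fan dominance theorem gives $\mathcal U(Y)\ge\mathcal U(\bar Y)$. ∎

**Remark 1.** Polishing reoptimizes the gain on the selected channels, so it does not alter the selection. Theorem 1 does not rule out success by adaptive reweighting. It does show that, for bounded $\mu$, reaching $O(r)$ channels requires $\bar w/\min_iw_i$ to be at least of order $\sqrt{m/r}$.

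The order of the bound cannot be improved; see Appendix B.

**Proposition 3.** There are absolute constants $\kappa,\mu_0,N_0$ with the following property. For all $r\ge1$ and $N\ge N_0$, some actuator selection problem with $m=n=rN$ and $B=Q=R=V=I$ satisfies Assumption 1, has $\mu\le\mu_0$, and retains at most $\sqrt{mr}$ actuators for all sufficiently large $\gamma$.

### B. Systems with random eigenvectors

If a transitive group of permutations preserves the problem data, uniqueness forces all rows of $Y$ to have the same norm. Nearly the same conclusion holds for random systems, without any symmetry.

**Theorem 2.** Let $B=R=V=I$ and $Q=qI$, with $q\in[1/\kappa,\kappa]$. Let
$$A=O\operatorname{diag}(a_1,\dots,a_n)\,O^*,$$
where $O$ is Haar distributed on the unitary group. Suppose that the real numbers $a_j$ satisfy $1/\kappa\le|a_j|\le\kappa$ and that $r$ of them are positive.

For each $\epsilon\in(0,c]$, the following holds with probability at least $1-Cn^5e^{-c\epsilon^4r}$. Simultaneously for all $\gamma\ge0$, the solution of the actuator selection problem retains all $n$ actuators, and
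$$\frac{\max_i\|Y_i\|}{\min_i\|Y_i\|}\le\frac{1+\epsilon}{1-\epsilon}.$$

The proof is in Appendix C.

**Remark 2.** Take $r=\lceil C\log n\rceil$. By Proposition 1, $O(\log n)$ actuators achieve the centralized cost up to a constant factor. With high probability, the convex program keeps all $n$ on its entire path.

## V. Examples

### A. Actuator selection

Let $\mathcal W$ be the normalized adjacency matrix of a connected regular graph, with second largest eigenvalue $\lambda_2$. Set $A=\mathcal W-\delta I$ and $B=Q=R=V=I$, as in a linearized spreading process. If $\lambda_2<\delta<1$, the network average is the only unstable mode. Thus $L=\mathbf 1/\sqrt n$ and $r=\mu=1$. The constant $\kappa$ depends only on $\delta-\lambda_2$ and $1-\delta$.

On an expander family with these gaps bounded below, one actuator is within a constant factor of centralized control. Problem 1 retains at least $c\sqrt n$.

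The reason is that a single input needs variance of order $n$ to control the average. It then produces excess variance of order $n$ in the stable modes. Sustaining that variance against dissipation requires $\|Y\|_*$ of order $n$. Spreading the input over all nodes gives $g$ of order only $\sqrt n$.

### B. Covariance completion

Now fix $\delta>1$ and prescribe one statistic: the variance of $\mathbf 1^*x/\sqrt n$ must be twice its open-loop value. Any single channel can reproduce this datum. By Theorem 1, the program attributes it to at least $c\sqrt n$ channels, whatever the value of $\gamma$.

## VI. Concluding remarks

The substitution $Y=KX$ preserves zero rows, but it can reverse the preference that a row penalty is meant to express. For delocalized modes, this imposes a floor of order $\sqrt{mr}$ on the number of retained channels. Neither tuning $\gamma$ nor using another penalty from Theorem 1(ii) removes the floor.

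Our results concern families with bounded $\kappa$, such as growing networks with a spectral gap. They give no asymptotic conclusion for mesh refinements of a fixed differential operator, including the examples in [1], where $\|A\|$ grows. They also do not cover penalties on $K$ or on the Youla parameter. It remains open whether Theorem 2 extends to nonnormal dynamics, whether $\log n$ unstable modes are necessary, and when adaptive reweighting crosses the barrier.

## Appendix

### A. Proofs of Propositions 1 and 2

For a random vector $\xi$, put $|\xi|_2=(\mathbf E\|\xi\|^2)^{1/2}$ and $|\xi|_*=\operatorname{trace}\big((\mathbf E\xi\xi^*)^{1/2}\big)$. These are the Hilbert–Schmidt and nuclear norms of the operator $\zeta\mapsto\mathbf E(\xi\zeta)$. Hence, for a deterministic matrix $M$,
$$|M\xi|_*\le\|M\||\xi|_*,\qquad |M\xi|_*\le\|M\|_F|\xi|_2. \tag{5}$$

A feasible gain is stabilizing, and its stationary state decomposes as
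$$x=x^d+x^u,\qquad x^d=\mathcal G*d,\qquad x^u=\mathcal G*Bu .$$
Let $X^d$ be the covariance of $x^d$, and let $\sigma=|x^u|_2$. Then $\|X^d\|\le C$ and $\sigma\le C|u|_2$.

The transfer function from $d$ to $x^u$ has rank at most $\operatorname{rank}K$ at each frequency. Also, $\|(\mathrm i\omega I-A)^{-1}\|\le C/(1+|\omega|)$. Parseval's identity and Cauchy–Schwarz therefore give, for Hermitian $M$,
$$\big|\operatorname{trace}M(X-X^d)-\mathbf E(x^{u*}Mx^u)\big|\le C\|M\|\,\sigma\sqrt{\operatorname{rank}K}. \tag{6}$$

*1) Proof of Proposition 1:* Let $B_S$ contain the columns of $B$ indexed by $S$, and suppose that $M_S=L^*B_SB_S^*L$ is invertible. In the actuator selection case, put $G=I$. With $V_L=L^*VL$, define the rows of $K$ in $S$ by
$$B_S^*LM_S^{-1}\big(A_L+\tfrac12V_LG^{-1}\big)L^*, \tag{7}$$
and set the other rows to zero.

Then $\dot z=-\frac12V_LG^{-1}z+L^*d$, which is stable with covariance $G$. On $\ker L^*$, the closed loop agrees with $A$ and is stable. The gain is therefore feasible, with
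$$|u|_2^2\le C\operatorname{trace}M_S^{-1},\qquad f\le C(n+\operatorname{trace}M_S^{-1}).$$

We choose $S$ by the greedy deletion argument of [14], [15]. With $l_i=L^*b_i$, deleting $i$ increases $\operatorname{trace}M_S^{-1}$ by
$$\frac{l_i^*M_S^{-2}l_i}{1-l_i^*M_S^{-1}l_i}.$$
The numerators sum to $\operatorname{trace}M_S^{-1}$. The denominators are nonnegative and sum to $|S|-r$. For $|S|>r$, some deletion thus multiplies the trace by at most $(|S|-r+1)/(|S|-r)$. Starting from all channels, we reach $|S|=k$ with $\operatorname{trace}M_S^{-1}\le\kappa rm/(k-r+1)$.

Finally, if $Q\succeq I/\kappa$, the trace of (1) gives $n/\kappa\le C(|x|_2^2+|u|_2|x|_2)\le Cf$. ∎

*2) Proof of Proposition 2:* Let $(\bar X,\bar Y)$ be given by (7) with all $m$ channels. The input covariance has bounded spectral norm, so $\|\bar X\|\le C$, and (3) follows. This input has variance at most $Cr$. By (6),
$$|\operatorname{trace}M(\bar X-X^d)|\le Cr\|M\|,\qquad f(\bar X,\bar Y)\le\operatorname{trace}(QX^d)+Cr. \tag{8}$$

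Now let $(X,Y)$ be feasible with row support $S$ of size $k$. From (6), (8), and $|u|_2\ge c\sigma$,
$$f(X,Y)-f(\bar X,\bar Y)\ge c\sigma^2-C\sigma\sqrt k-Cr. \tag{9}$$

Define
$$H=\int_0^\infty\mathcal G^*\mathcal G\,dt-\int_{-\infty}^0\mathcal G^*\mathcal G\,dt .$$
Then $\|H\|\le C$ and $A^*H+HA=-M$, where $M=\Pi_s^*\Pi_s+\Pi_u^*\Pi_u\succeq I/2$. Pairing (1) with $H$ gives
$$\operatorname{trace}M(X-\bar X)=-2\operatorname{Re}\operatorname{trace}HB(Y-\bar Y).$$
Together with (3), (6), and (8), this yields
$$\|Y\|_*\ge c\sigma^2-C\sigma\sqrt k-Cr. \tag{10}$$
By Young's inequality, (4) follows from (9) and (10) once we show that $k\sigma^2\ge cmr/\mu$.

Put $z^u=L^*x^u$ and $z^d=L^*x^d$. We claim that
$$|z^u|_*\ge cr. \tag{11}$$
For actuator selection, $z^d(0)=-\int_0^\infty e^{-A_Lt}L^*d(t)\,dt$ depends only on future noise and has covariance at least $cI$. It is uncorrelated with $z(0)$. Hence $z^u=z-z^d$ also has covariance at least $cI$.

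For covariance completion, $G-G_0=\mathbf E(z^uz^*)+\mathbf E(z^dz^{u*})$. Therefore
$$r/\kappa\le|z^u|_*\big(\|G\|^{1/2}+\|G_0\|^{1/2}\big)\le C|z^u|_*.$$
This proves (11) in both cases.

Let a hat denote filtering by $1/(1+\mathrm i\omega)$. Then
$$B\hat u=x^u-(I+A)\hat x^u,\qquad x^u=B\hat u+(I+A)\mathcal G*B\hat u .$$
The first identity gives $|\hat u|_2\le C\sigma$. Multiply the second by $L^*$, and use $L^*F=(L^*FL)L^*$ for any function $F$ of $A$. By (5) and stationarity,
$$|z^u|_*\le C|L^*B\hat u|_*\le C\|L^*B_S\|_F\,\sigma\le C\sigma\sqrt{\mu kr/m}.$$
Comparison with (11) completes the proof. ∎

### B. Proof of Proposition 3

Conditions (2) are preserved under direct sums, so it suffices to treat $r=1$. Partition the $N$ coordinates into sets $S_1,S_2,S_3$ of sizes $1$, $k=\lfloor\sqrt N/10\rfloor$, and $N-k-1$. Let $s_1,s_2,s_3$ be their normalized indicator vectors. Put $\beta=\beta_0\sqrt{k/N}$, where the constant $\beta_0\ge2$ is chosen below and $N$ is large enough that $\beta\le1$.

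In the basis $s_1,s_2,s_3$, define
$$A=\begin{bmatrix}-2&0&0\\1&-2&0\\-\beta&3\beta&1\end{bmatrix},$$
and set $A=-2I$ on the orthogonal complement. The substitution $x_3\mapsto x_3+\beta x_2$ reduces this matrix to the case $\beta=0$. Hence $\kappa$ is an absolute constant, $L$ is proportional to $s_3+\beta s_2$, and $\mu\le\beta_0^2$.

*A sparse feasible pair.* Let $\xi=(4/\beta,\,2/\beta,\,-1)^T$, so that $A\xi=(-8/\beta,0,1)^T$. Set $X=\xi\xi^*+I/2$ on the three-dimensional subspace and $X=I/4$ on its complement. The matrix $Z=AX+XA^*+I$ vanishes on the complement, and
$$Z_{33}=0,\quad Z_{22}=-1,\quad Z_{23}=2/\beta+3\beta/2,\quad |Z_{1j}|\le C/\beta^2.$$
In this basis, let $Y$ be the upper triangular part of $Z$ with its diagonal halved. The pair is feasible, uses only rows in $S=S_1\cup S_2$, and satisfies
$$g(Y)\le C\big(\beta^{-2}+\sqrt k/\beta\big)\le C\sqrt N/\beta_0.$$
Fix $\beta_0$ so that this is at most $\sqrt N/10$.

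*Optimality of the support.* Solve Problem 1 with the rows in $S_3$ constrained to vanish. The map $X\mapsto AX+XA^*$ is invertible and $Q,R,V\succ0$, so $f$ has compact sublevel sets [1, Proposition 2]. A minimizer therefore exists. As in Lemma 1, it is unique and has a multiplier $P$ satisfying (2), with the inclusion imposed only on rows in $S$. The optimal value is $\operatorname{trace}P$.

By uniqueness, $K$ and $P$ commute with permutations of $S_3$. They thus act as scalars on zero-sum vectors supported on $S_3$. There $K=0$, and (2) gives $P=I/4$. Computing the trace of $P$, we obtain
$$\|Ps_3\|\le\operatorname{trace}P+\frac N4+2\sum_{i\in S}\|P_i\|,\qquad \|P_i\|\le\frac\gamma2+\|K\|\quad(i\in S).$$

Fix $N$ and let $\gamma\to\infty$. These bounds give $\|P\|=O(\gamma+\|K\|)$, while (2) gives $\|K\|^2\le C(1+\|P\|)$. Hence $\|K\|=O(\sqrt\gamma)$. Bounding $\operatorname{trace}P$ by the objective of the feasible pair above,
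$$\limsup_{\gamma\to\infty}\frac{\|Ps_3\|}\gamma\le\frac{\sqrt N}{10}+k+1<\frac{\sqrt{|S_3|}}2 .$$
For $i\in S_3$ and large $\gamma$, it follows that $\|P_i\|\le1/4+\|Ps_3\|/\sqrt{|S_3|}<\gamma/2$. Thus (2) holds on all rows. The solution of the unrestricted problem retains at most $k+1\le\sqrt N$ actuators. ∎

### C. Proof of Theorem 2

We use the standard representation of a group penalty by weighted quadratic penalties [16]. We expand the quadratic problem around equal weights, uniformly as $\gamma\to\infty$. We then show that a small change of the weights satisfies (2).

*1) Reformulation.* Let $\tau\in[0,1]$ and let $E$ be Hermitian. The unknowns are a matrix $W$ and Hermitian matrices $\Xi,P$. Define
$$\Gamma=\Pi_u\Xi\Pi_s,\qquad \Xi_d=\Pi_u\Xi\Pi_u+\Pi_s\Xi\Pi_s,\qquad Y=(I+E)W,$$
$$X=(I+\Gamma)(\tau\Pi_u+\Pi_s)\Xi_d(I+\Gamma)^*,\qquad J=Y(I-\Gamma)^*(\Pi_u+\tau\Pi_s)\Xi_d^{-1}(I-\Gamma).$$
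Since $\Gamma^2=0$, we have $JX=\tau Y$. Thus $J=\tau K$ for $\tau>0$, and the formulas remain regular at $\tau=0$. Consider
$$\begin{aligned}(1-\tau^2)W+\tau J&=P,\\ AP+PA+\tau^2qI&=J^*J,\\ AX+XA+I&=Y+Y^*.\end{aligned}\tag{12}$$

Suppose that (12) holds with $\tau>0$, $\Xi_d\succ0$, $E=\operatorname{diag}(v)$, and $\|v\|_\infty\le\epsilon<1$. Suppose also that all rows of $W$ have the same norm $\eta>0$. Then Lemma 1, with multiplier $P/\tau^2$, shows that $(X,Y)$ is the unique solution of Problem 1 for
$$\gamma=2\eta(1-\tau^2)/\tau^2,\qquad\text{and}\qquad\|Y_i\|=(1+v_i)\eta. \tag{13}$$

*2) A uniform expansion.* Let $\mathcal I=\{a\in\mathbb R:1/\kappa\le|a|\le\kappa\}$, and write $|a|=\kappa^{\cos\vartheta}$ with $\vartheta\in[0,\pi]$. A *letter* is a function $\phi_{\pm,j}(a)=1_{\pm a>0}\,e^{\mathrm ij\vartheta}$, $j\in\mathbb Z$. It is *unstable* or *stable* according as its sign is $+$ or $-$.

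A *word* of degree $|\alpha|=p$ is a product $\alpha=\phi_0E\phi_1\cdots E\phi_p$. Its weight $t_\alpha$ is the product of $2+|j|$ over its letters. Words are multiplied by concatenation, with the two adjacent letters multiplied as functions. For $\epsilon_0>0$, formal series of words form a Banach $*$-algebra $\mathfrak A$ with norm
$$\Big\|\sum h_\alpha\alpha\Big\|_{\mathfrak A}=\sum|h_\alpha|\,t_\alpha\epsilon_0^{|\alpha|}.$$
Evaluation at $A$ and at a Hermitian $E$ with $\|E\|\le\epsilon_0$ is a contractive $*$-homomorphism.

**Lemma 2.** For some $\epsilon_0=\epsilon_0(\kappa)$, system (12) has a solution in $\mathfrak A$ for each $\tau\in[0,1]$. Its evaluations have $\Xi_d\succ0$, and the series $WW^*$ has the following properties.

(a) The series and its derivative in $\tau$ have norm at most $C$.

(b) The words with only stable letters contribute norm at most $C\tau^4$. Those among them of positive degree contribute at most $C\tau^6$.

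(c) The part of degree zero is $y(A)^2$, where $y(a)\ge1/2$ for $a>0$. In an eigenbasis of $A$, the part of degree one has entries $-\psi(a_i,a_j)E_{ij}$, where $\psi$ is symmetric and
$$\psi(a_1,a_2)\ge c\,(\tau^6+1_{a_1>0}+1_{a_2>0}). \tag{14}$$

*Proof:* **Base solution.** At $E=0$, take all unknowns to be functions of $A$. For an eigenvalue $a$, we have $x=\tau\xi$ if $a>0$ and $x=\xi$ if $a<0$. The equations reduce to $y=ax+1/2$ and
$$\tau^2(q+a^2)-\frac{\tau^2}{4x^2}+2a(1-\tau^2)\big(ax+\tfrac12\big)=0 .$$
As a function of $\xi>0$, the left side has positive derivative and exactly one zero, including at $\tau=0$. Thus $\xi$ is smooth and bounded away from zero on $\mathcal I\times[0,1]$. For $a<0$, the equation can be rewritten as
$$\tau^2q=y\big[2|a|(1-\tau^2)+\tau^2(\tfrac12+|a|x)/x^2\big],$$
so $y\ge c\tau^2$.

**Linearization.** Adjoin to (12) the adjoint of its first equation. In an eigenbasis, the linearized system decouples by matrix entry. Fix an entry with eigenvalues $(a_1,a_2)$, and put $s=a_1+a_2$.

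Let $e,\tilde\xi,\tilde x,\tilde p$ denote this entry of $E$ and of the variations of $\Xi,X,P$. Let $\tilde w_2$ and $\tilde w_1$ denote it for the variations of $W$ and $W^*$, and define $\tilde y_j,\tilde k_j$ in the same way. We obtain four equations in $(\tilde\xi,\tilde p,\tilde w_1,\tilde w_2)$, with real coefficients that are smooth on $\mathcal I^2\times[0,1]$. By definition, $\psi=-\sum_jy_j\tilde w_j$ at $e=1$. We show that this system is nonsingular.

For $\tau>0$, with $k_j=a_j+1/(2x_j)$, the relations are
$$\tilde y_j=\tilde w_j+ey_j=x_j\tilde k_j+k_{3-j}\tilde x,\qquad (1-\tau^2)\tilde w_j+\tau^2\tilde k_j=\tilde p,$$
$$s\tilde p=\tau^2(k_1\tilde k_2+k_2\tilde k_1),\qquad s\tilde x=\tilde y_1+\tilde y_2 .$$
For real unknowns they imply
$$\Big(\frac1{2x_1}+\frac1{2x_2}\Big)\tilde x=-\sum_jx_j\tilde k_j,\qquad (1-\tau^2)\sum_j\tilde w_j\tilde y_j+\tau^2\sum_jx_j\tilde k_j^2=0. \tag{15}$$
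If $e=0$, then $\tilde w_j=\tilde y_j$, and (15) forces $\tilde k_j=\tilde x=0$. All variations then vanish. If $e=1$ and $\tau<1$, then
$$\psi=\sum_j\tilde w_j^2+\frac{\tau^2}{1-\tau^2}\sum_jx_j\tilde k_j^2.$$
The first identity in (15) bounds $\tilde y_j$ in terms of $\tilde k_1,\tilde k_2$. Hence $\psi$ is at least a positive multiple of $\tau^2(y_1^2+y_2^2)$, uniformly while $x_1,x_2$ stay away from zero. By continuity this also holds at $\tau=1$. In particular, $\psi>0$ for $\tau>0$, and $\psi\ge c\tau^6$ when both eigenvalues are negative.

At $\tau=0$, we have $\tilde w_1=\tilde w_2=\tilde p$. The base values of $(Y,J)$ are $(1/2,\sqrt a)$ for $a>0$ and $(0,0)$ for $a<0$. Up to symmetry there are three cases.

- If $a_1,a_2<0$, then $s\tilde p=0$ and $s\tilde\xi=2\tilde p$. This system is nonsingular.
- If $a_1,a_2>0$, then $2\tilde p+e=0$, so $\psi=1/2$. When $e=0$, the remaining equation gives $(\sqrt{a_1}+\sqrt{a_2})\tilde\xi=0$.
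- If $a_1>0>a_2$, then $s\tilde p=-a_1\tilde\xi$ and $sx_2\tilde\xi=2\tilde p+e/2$. This system is nonsingular, and $\psi=(8+4s^2x_2/a_1)^{-1}$.

Nonsingularity and (14) now hold uniformly, by compactness.

**Solution in $\mathfrak A$.** A smooth function on $\mathcal I^2$ has a Fourier expansion $\sum h_{\phi\phi'}\phi(a_1)\phi'(a_2)$ with rapidly decaying coefficients. It acts on $\mathfrak A$ by $Z\mapsto\sum h_{\phi\phi'}\phi Z\phi'$, with a norm bound independent of $\epsilon_0$. This is the usual construction of double operator integrals [17]. Products of functions correspond to compositions.

The inverse of the $4\times4$ coefficient matrix above therefore gives a bounded inverse of the linearization in $\mathfrak A$, compatible with the involution. Since $\|E\|_{\mathfrak A}\le C\epsilon_0$, the implicit function theorem gives a solution within $C\epsilon_0$ of the base solution, uniformly and smoothly in $\tau$. This proves (a), (c), and the positivity of $\Xi_d$.

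For (b), pass to the quotient by the ideal of words containing an unstable letter. There $J=\tau YX^{-1}$, with $X^{-1}$ bounded, and $1/(a_1+a_2)$ is smooth. The second equation of (12) gives $P=O(\tau^2)$. The first reads $W=P+\tau^2(W-YX^{-1})$, so $W=O(\tau^2)$. Substituting once more gives $W=-\tau^2qA^{-1}/2+O(\tau^4)$, which proves (b). ∎

*3) The equation for the weights.* We may assume that $\epsilon^4r\ge C\log(2n)$, since otherwise the theorem is vacuous for suitable constants. Constants below do not depend on $\epsilon$. Set
$$\ell=r/n,\qquad\nu=\ell+\tau^6,\qquad\eta^2=n^{-1}\operatorname{trace}y(A)^2\ge\ell/4 .$$
Note that $\sqrt\ell+\tau^4\le2\nu/\sqrt\ell$. For $E=\operatorname{diag}(v)$, separate the terms of degree zero, one, and at least two:
$$\operatorname{diag}(WW^*)=(\eta^2\mathbf 1+b)-\mathcal Jv+\mathcal N(v).$$
We must solve
$$\mathcal Jv=\lambda b+\mathcal N(v) \tag{16}$$
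at $\lambda=1$. The parameter $\lambda\in[0,1]$ is used for continuation.

Let $\Omega_0$ be the event that, for every $i$ and every letter $\phi$,
$$\big|\phi(A)_{ii}-n^{-1}\operatorname{trace}\phi(A)\big|\le\begin{cases}t_\phi\epsilon^2\ell,&\phi\text{ unstable},\\ t_\phi\epsilon^2\sqrt\ell,&\phi\text{ stable}.\end{cases}$$
These inequalities are automatic for $t_\phi\ge n$. The squared moduli of a row of $O$ are distributed as independent exponential variables divided by their sum. Bernstein's inequality thus gives $\mathbf P(\Omega_0^c)\le Cn^2e^{-c\epsilon^4r}$.

On $\Omega_0$, we have $\ell/2\le(\Pi_u)_{ii}\le2\ell$. By (14), $v^T\mathcal Jv\ge c(\tau^6\|v\|^2+\|\Pi_uE\|_F^2)$. Together with Lemma 2(a,b), this gives, for all $\tau$,
$$\|\mathcal J^{-1}\|\le C/\nu,\qquad\|b\|_\infty\le C\epsilon^2\nu. \tag{17}$$

*4) Lipschitz estimates.* For $O\in\Omega_0$ and $\rho\in\{1/2,1\}$, call $v$ *$\rho$-regular* if

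- $\|v\|_\infty\le\rho\epsilon$, and
- every word $\alpha$ ending in an unstable letter has all row norms at most $4\rho\,t_\alpha\epsilon^{|\alpha|}\sqrt\ell$.

The vector $v=0$ is $1/2$-regular.

Let $v,v'$ be $1$-regular for $O,O'\in\Omega_0$. Put $\delta=\|O-O'\|_F$ and $\Delta=\|v-v'\|/\epsilon$, and let primes denote evaluation at $(O',v')$. For a word ending in an unstable letter, changing one factor at a time gives
$$\|\alpha-\alpha'\|_F\le Ct_\alpha\epsilon^{|\alpha|}(\delta+\sqrt\ell\,\Delta). \tag{18}$$
Indeed, each letter changes by at most $2\delta$. Each factor $E-E'$ multiplies a suffix whose rows are bounded by regularity, and the weights of these suffixes sum to at most $t_\alpha$.

Any word containing an unstable letter factors as $\alpha_1\alpha_2^*$, where both words end in unstable letters and $t_{\alpha_1}t_{\alpha_2}=2t_\alpha$. Its diagonal entries are inner products of their rows. Hence
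$$\|\operatorname{diag}(\alpha-\alpha')\|\le Ct_\alpha\epsilon^{|\alpha|}(\sqrt\ell\,\delta+\ell\Delta).$$
For a word with only stable letters, the bound $Ct_\alpha\epsilon^{|\alpha|}(\delta+\Delta)$ is immediate. Summing by Lemma 2, we obtain
$$\begin{aligned}\|\mathcal N(v)-\mathcal N'(v')\|&\le C\nu\big(\epsilon\|v-v'\|+\delta/\sqrt\ell\big),\\ \|b-b'\|+\|(\mathcal J-\mathcal J')v'\|&\le C\nu\,\delta/\sqrt\ell .\end{aligned}\tag{19}$$
The last term does not require $v'$ to be regular for $O$. Up to adjoints, a word of degree one that contains an unstable letter ends in one. Evaluating it at $(O,v')$ and $(O',v')$, we use $\alpha-\alpha'=(\alpha-\alpha')\Pi_u+\alpha'(\Pi_u-\Pi_u')$, which needs row bounds only for $\Pi_u$ and $\alpha'$.

Take $\epsilon$ small. By (17) and (19), $1$-regular solutions of (16) at the same $(\lambda,\tau)$ satisfy
$$\|v-v'\|\le C\delta/\sqrt\ell,\qquad\|v\|\le C\epsilon^2\sqrt n\le\epsilon\sqrt n/8. \tag{20}$$
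The second bound uses (19) with $O'=O$ and $v'=0$. In particular, a $1$-regular solution is unique. It is therefore equivariant under permutations of the rows of $O$.

*5) Continuation.* Move $(\lambda,\tau)$ along the segments from $(0,1)$ to $(1,1)$ to $(1,0)$, in $2n^2$ steps of length $n^{-2}$. Let $\Omega_j\subset\Omega_0$ be the event that (16) has a $1/2$-regular solution at each of the grid points $0,\dots,j$. At the initial point this solution is $v=0$. Each $\Omega_j$ is closed and invariant under row permutations.

Fix $O\in\Omega_j$, with solution $v^0$ at the $j$th point. Every vector within distance $\epsilon\sqrt\ell/2$ of $v^0$ is $1$-regular, because a word changes by at most $|\alpha|\epsilon^{|\alpha|}\sqrt\ell/2$ in spectral norm.

Throughout the next step, the map $v\mapsto\mathcal J^{-1}(\lambda b+\mathcal N(v))$ has Lipschitz constant at most $1/2$ on this ball, by (17) and (19). By Lemma 2(a), it moves $v^0$ by at most
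$$C\sqrt n\,n^{-2}/\ell\le\epsilon\sqrt\ell/4 .$$
The contraction principle gives a $1$-regular solution at every point of the step.

It remains to show that the solution $v(O)$ at the end of the step is $1/2$-regular with high probability. We use concentration of Haar measure [18, Theorem 5.17] in the following form. If a subset of the unitary group has probability at least $3/8$, then the points at Frobenius distance at least $t$ from it have probability at most $Ce^{-cnt^2}$.

Assume that $\mathbf P(\Omega_j)\ge1/2$. Let $Z:\Omega_j\to\mathbb R_+^n$ be permutation equivariant and $D$-Lipschitz, with $\|Z\|\le h\sqrt n$. At least three quarters of its coordinates are at most $2h$. By symmetry, each set $\Omega_j\cap\{Z_i\le2h\}$ has probability at least $3/8$. Hence
$$\mathbf P\big(\Omega_j\cap\{\max_iZ_i>2h+t\}\big)\le Cn\,e^{-cnt^2/D^2}. \tag{21}$$

We apply (21) to each of the two regularity conditions.

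- For $Z_i=|v_i|$, use (20) with $h=\epsilon/8$, $t=\epsilon/4$, and $D=C/\sqrt\ell$.
- For the row norms of a word $\alpha$ ending in an unstable letter, $\|\alpha\|_F\le\epsilon^{|\alpha|}\sqrt r$ gives $h=\epsilon^{|\alpha|}\sqrt\ell$. Take $t=t_\alpha h$. By (18) and (20), $D\le Ct_\alpha\epsilon^{|\alpha|-1}$.

In each case, the bound required for $1/2$-regularity fails with probability at most $Cne^{-c\epsilon^2r}$. The row bound is automatic when $t_\alpha\ge\sqrt n$. There are at most $n^2$ other words, because $\sum_\phi t_\phi^{-4}<1/2$ implies $\sum_\alpha t_\alpha^{-4}<1$. Therefore
$$\mathbf P(\Omega_j\setminus\Omega_{j+1})\le Cn^3e^{-c\epsilon^2r}.$$

By induction, all $\Omega_j$ have probability at least $1/2$, and the total failure probability is at most $Cn^5e^{-c\epsilon^4r}$. Outside the failure event, (16) has a solution with $\lambda=1$ and $\|v\|_\infty\le\epsilon$ for every $\tau\in(0,1]$.

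Finally, $\gamma$ in (13) is continuous in $\tau$ and vanishes at $\tau=1$. Since $\eta\ge\sqrt\ell/2$, it tends to infinity as $\tau\to0$. Every $\gamma\ge0$ is thus attained, and (13) proves the theorem. ∎
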